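\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Pad}{\mathsf{Pad}}
\newcommand{\Lag}{\mathsf L}
\newcommand{\dd}{\mathfrak d}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\indi}{\mathbf 1}
\newcommand{\ta}{\mathsf a}
\newcommand{\tb}{\mathsf b}
\newcommand{\tc}{\mathsf c}
\newcommand{\td}{\mathsf d}
\newcommand{\tf}{\mathsf f}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{A Two-Thirds Law for the Minimax Cost of Reducing\\ Gumbel--Max Watermarks to Pivotal Statistics}
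\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A verifier of the Gumbel--max watermark can recompute a pseudorandom number for each of $K$ vocabulary entries at each of $N$ positions. Most procedures keep only the number attached to the emitted token, the pivotal statistic. We determine the order of the text length up to which this reduction is lossless in the minimax sense. Positions are independent, and the next-token distributions are unknown, with largest entry at most $1-\Delta$ for a fixed $\Delta\in(0,1/3]$. We consider all bounded-loss decision problems about which tokens are watermarked, including detection, proportion estimation and localization. As $K\to\infty$, the largest increase in minimax risk caused by the reduction tends to zero if and only if $N=o(K^{2/3})$. Under top-$k$ sampling, with $k$ above an absolute constant, the threshold is $K/\min\{k,K^{1/3}\}$. Below the threshold, one randomization turns every procedure that reads whole key vectors into a pivotal procedure whose worst-case risk is asymptotically no larger. Far above it, we construct a problem that is solved by two numbers per token and on which every pivotal procedure fails.
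\end{abstract}
\tableofcontents

\section{Introduction}
A watermark lets the holder of a secret key ask where a text came from. The holder may want to know whether a large language model (LLM) was involved, how much it wrote, or which tokens are its own. For the Gumbel--max watermark \cite{AK23}, most of the statistical theory of these questions begins by discarding all but one coordinate of the pseudorandom vector at each position. Optimality is then usually proved among procedures that see what remains. Chai and Wang \cite{CW26} showed that this step can be costly: on a fixed vocabulary, the discarded coordinates allow the watermarked proportion to be estimated at the parametric rate. Their guarantee, however, needs a text whose length is exponential in the vocabulary size. We ask how long a text must be before the discarded coordinates matter for any question about provenance.

Let $\cW$ be an alphabet of $K$ tokens. At position $t\in[N]$ there is a next-token prediction (NTP) distribution $P_t=(p_{t,v})_{v\in\cW}$ and a vector $U_t$ of independent uniform variables. We work with the \emph{keys} $X_{t,v}=-\log U_{t,v}$, which are standard exponential. A label $\xi_t\in\{0,1\}$ records whether the token $w_t$ is watermarked:
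\begin{equation}\label{eq:model}
\xi_t=0:\quad w_t\sim P_t\text{ independently of }X_t,\qquad\qquad
\xi_t=1:\quad w_t=\mathop{\arg\min}_{v\in\cW}\frac{X_{t,v}}{p_{t,v}}.
\end{equation}
As in \cite{CW26}, the pairs $(X_t,w_t)$ are independent given the labels, and $P_1,\dots,P_N$ are arbitrary nuisance parameters. They range over
\[
\cP_{\Delta,k}=\Big\{P:\ \max_{v\in\cW}p_v\le1-\Delta,\ \ |\{v:p_v>0\}|\le k\Big\}.
\]
We call the first constraint $\Delta$-regularity. The second models top-$k$ sampling and disappears when $k=K$, which gives the class of \cite{CW26}. We compare two verifiers.
\begin{enumerate}
\item \textbf{Full observation.} The verifier sees $(X_t,w_t)_{t\in[N]}$.
\item \textbf{Pivotal reduction.} The verifier sees only the pivots $Y_t=X_{t,w_t}$, $t\in[N]$.
\end{enumerate}
Write $\Exp[p]$ for the exponential law with \emph{mean} $p$. An unwatermarked pivot has law $G_0=\Exp[1]$. A watermarked pivot has law $G_P$, with density $g_P$ relative to $G_0$:
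\begin{equation}\label{eq:pivot}
G_P=\sum_{w:p_w>0}p_w\Exp[p_w],\qquad g_P(y)=\sum_{w:p_w>0}e^{-(1/p_w-1)y}.
\end{equation}

A \emph{provenance problem} consists of a parameter set $\Theta$, a law $\Pi_\theta$ of the label vector $\xi$ for each $\theta\in\Theta$, an action space, and a loss $L(\theta,a)\in[0,1]$. Detection and proportion estimation have $\theta=\varepsilon$ and $\Pi_\varepsilon=\mathrm{Bern}(\varepsilon)^{\otimes N}$. Localization and segmentation have $\theta=\xi$. Given a class $\cP$ of NTP distributions, let $\cR_{\rm full}$ and $\cR_{\rm piv}$ be the values of
\[
\inf_{\widehat a}\ \sup_{\theta\in\Theta,\ P_1,\dots,P_N\in\cP}\E\,L(\theta,\widehat a)
\]
over the randomized rules available to the two verifiers. The cost of the reduction is
\[
\dd_N(\cP)=\sup_{\text{provenance problems}}\big(\cR_{\rm piv}-\cR_{\rm full}\big)\in[0,1].
\]
This is a minimax analogue, with nuisance parameters, of Le Cam's deficiency \cite{LC64}. When it is small, every minimax lower bound for pivotal rules over $\cP$ holds for all rules, up to a small additive error.

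\subsection{Main Results}
We study the following question.

\emph{For which text lengths and vocabulary sizes is the pivotal reduction lossless for all provenance problems at once?}

Fix $\Delta\in(0,1/3]$ and put
\[
N_\star=\frac{K}{\min\{k,K^{1/3}\}}.
\]
We prove that, for an absolute constant $k_0$, all $k_0\le k\le K$ and all $N\ge1$,
\begin{equation}\label{eq:main}
\tanh\Big(c_\Delta\frac{N}{N_\star}\Big)-e^{-N/10}\ \le\ \dd_N(\cP_{\Delta,k})\ \le\ C_\Delta\sqrt{\frac N{N_\star}}.
\end{equation}
Hence, as $K\to\infty$, the cost tends to zero if and only if $N/N_\star\to0$, and it tends to one if $N/N_\star\to\infty$. In the model of \cite{CW26}, where $k=K$, the threshold is $K^{2/3}$.

\paragraph{Below the threshold, pivots can simulate the full observation.}
The upper bound in \eqref{eq:main} holds for every $k\ge2$ (Theorem~\ref{thm:upper}). It comes from a token-by-token randomization that does not depend on the task. For small $k$ it suffices to surround each pivot with fresh keys. That argument needs no regularity, and a version of it applies to other watermarks with i.i.d.\ token keys (Theorem~\ref{thm:topk}). For large $k$ we first blur the pivot with the Laguerre semigroup. A blur of size $\gamma$ costs $O_\Delta(\gamma^2)$ per token in squared Hellinger distance and reduces the cost of the fresh keys to $O(1/(\gamma K))$. Balancing these gives the exponent $2/3$.

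\paragraph{Far above the threshold, one more number per token defeats every pivotal rule.}
For $k\ge k_0$ and $N/N_\star\to\infty$, we construct a provenance problem with $\cR_{\rm full}\to0$ and $\cR_{\rm piv}\to1$ (Theorem~\ref{thm:lower}). The successful rule keeps the pivot and one weighted sum over the other keys. So the reduction fails at polynomial text length, and no other simulation improves the order of the threshold. The problem is designed for this purpose; a particular task such as detection may tolerate the reduction for longer.

\subsection{Related Work}
\paragraph{Pivotal statistics and the full observation.}
The pivot goes back to \cite{AK23}. Li et al.\ \cite{LRWLS25} built a minimax theory of detection around it and argued informally that it approximates a likelihood ratio. Pivotal methods have since been developed for edited text \cite{LRWLS26}, proportion estimation \cite{LWHWLS25}, localization \cite{BCLLLS26}, sequential testing \cite{SWZ26} and Bayesian testing \cite{Ma26}.

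Two papers are closest to ours. Chai and Wang \cite{CW26} consider estimating $\varepsilon$ within $\tau$. They obtain sample complexity $\tau^{-(2\vee\Theta(1/\sqrt\Delta))}$ from pivots on unrestricted alphabets, and $\tau^{-2}\Delta^{-(K-1)}$ from the full observation, up to factors depending on $K$. Lattimore \cite{Lat26} gives a pivotal detector whose detection time is near-optimal among all detectors when the NTP distributions are i.i.d.\ from a permutation-invariant prior. Each paper treats one task and compares rates. We know of no earlier result that covers all bounded losses or locates the text length at which the reduction stops being lossless.

We borrow from these works. Our upper bound uses permutation-invariant priors and a chi-square computation with two independent draws, as in \cite{Lat26}. Our lower bound uses a linear relation among pivotal densities, of the kind behind the signed priors of \cite{CW26}, and the least favorable distribution $(1-\Delta,\Delta)$ of \cite{LRWLS25}.

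\paragraph{Comparison of experiments.}
The duality between simulation and decision problems is due to Blackwell and Le Cam \cite{Bla53,LC64}. Here the simulation may also change the nuisance parameter, and the converse must rule out every such change. Chi-square divergences of randomly permuted product laws are studied by Han and Niles-Weed \cite{HNW24}. Our blur is the conditional law in Kibble's bivariate gamma distribution \cite{Kib41}; its eigenfunctions are the Laguerre polynomials used in \cite{CW26}. The converse also uses products of bets, as in testing with e-processes \cite{SWZ26}, and random coding against an eavesdropper \cite{Wyn75}.

\subsection{Paper Organization}
Sections~\ref{sec:topk} and~\ref{sec:upper} construct the simulations for small and large supports. Section~\ref{sec:lower} proves the matching converse, and Section~\ref{sec:disc} describes the limits of the results. The longer proofs are in the appendices.

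\subsection{Notation}
We write $R_P$ and $S_P$ for the laws of $(X,w)$ in \eqref{eq:model} without and with the watermark. Their averages over all relabellings of $P$ are $\overline R$ and $\overline S_P$. Under $\overline R$ the token is uniform and independent of the keys, whatever $P$ is. Expectation under $G_0$ is $\E_0$. The Hellinger distance is given by $H^2(\mu,\mu')=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$, so that $\mathrm{TV}\le H\le\sqrt{\chi^2}$. The letters $c,C$ denote positive absolute constants, and $c_\Delta,C_\Delta$ depend only on $\Delta$. Their values may change from line to line.

\section{Simulation under Top-$k$ Sampling}\label{sec:topk}
We begin with NTP distributions that have few atoms. The argument extends beyond Gumbel--max. Call a watermark \emph{local} if it has the following properties.
\begin{itemize}
\item Its randomness consists of i.i.d.\ token keys $(X_v)_{v\in\cW}$, with any common law, and an independent shared variable $\zeta$.
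\item It emits a token from the support of $P$, with probabilities determined by $P$, $\zeta$ and the keys of that support.
\item It commutes with relabellings of $\cW$.
\end{itemize}
The pivot of a local watermark is $(\zeta,X_w)$, and $G_0$, $G_P$, $\overline S_P$ and $\dd_N$ are defined accordingly. Examples include the soft green--red rule \cite{KGWKMG23} with independent colours and tournament sampling \cite{Dat24}, when these are applied after truncation. For tournaments, $X_w$ is the whole vector of layer scores of $w$.

\begin{Theorem}\label{thm:topk}
Let $\cP$ be a class of distributions on $\cW$ that is invariant under relabelling and whose members have at most $k$ atoms, where $2\le k\le K$. For the Gumbel--max watermark,
\[
\dd_N(\cP)\le\sqrt{\frac{N(k-1)}{K-k+1}}.
\]
For every local watermark, $\dd_N(\cP)\le(k-1)\sqrt{N/(K-1)}$.
\end{Theorem}

The next lemma reduces such bounds to a single token.

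\begin{Lemma}\label{lem:sim}
Let $\cP$ be a relabelling-invariant class on $\cW$, and let $\cP'$ be any class of NTP distributions. Let $\mathsf M$ be a Markov kernel from pivots to full observations with $\mathsf MG_0=\overline R$. Suppose that for each $P\in\cP'$ there is a random $Q\in\cP$ with
\[
H^2(\mathsf MG_P,\E\overline S_Q)\le\eta.
\]
Then, in every provenance problem, applying $\mathsf M$ to each pivot turns any full-observation rule into a pivotal rule. The worst-case risk of the new rule over $\cP'$ exceeds that of the old rule over $\cP$ by at most $\sqrt{N\eta}$.
\end{Lemma}
\begin{proof}
Fix $\theta$ and $P_1,\dots,P_N\in\cP'$. Draw the corresponding $Q_t$ independently and relabel each uniformly at random. Given $\xi$, the full observation under these random nuisances has a product law with factors $\overline R$ or $\E\overline S_{Q_t}$. Since $H^2$ is subadditive over products, this law is within total variation $\sqrt{N\eta}$ of the simulated one. Average over $\xi\sim\Pi_\theta$, and note that the risk under random nuisances in $\cP$ is at most the worst-case risk.
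\end{proof}

Let $\Pad$ be the kernel that picks $w$ uniformly from $\cW$, takes the key of $w$ (and $\zeta$, if present) from the given pivot, and draws all other keys afresh. Then $\Pad\,G_0=\overline R$. Under the watermark, the tokens that lost to $w$ have biased keys, and $\Pad$ does not reproduce this bias. But there are at most $k-1$ such tokens, hidden among $K-1$.

\begin{Lemma}\label{lem:pad}
If $Q$ has at most $k$ atoms, then for the Gumbel--max watermark
\[
\chi^2\big(\overline S_Q\,\|\,\Pad\,G_Q\big)\le\frac{k-1}{K-k+1}.
\]
For every local watermark, the same divergence is at most $(k-1)^2/(K-1)$.
\end{Lemma}
The proof is in Appendix~\ref{app:pad}. Theorem~\ref{thm:topk} follows from Lemma~\ref{lem:sim} with $\mathsf M=\Pad$, $\cP'=\cP$ and $Q=P$.

\section{Simulation with Large Supports}\label{sec:upper}
When $k$ is comparable to $K$, Theorem~\ref{thm:topk} says nothing even for short texts. The following result has no such restriction.

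\begin{Theorem}\label{thm:upper}
For the Gumbel--max watermark, any $\Delta\in(0,1/3]$, any $2\le k\le K$ and any $N\ge1$,
\[
\dd_N(\cP_{\Delta,k})\le C_\Delta\sqrt{N/N_\star}.
\]
When $k=K$, the bound remains true if $\cR_{\rm piv}$ is computed over $\Delta$-regular distributions on all finite alphabets.
\end{Theorem}

The idea is to degrade the pivot until it could have come from a distribution with few atoms. For $\gamma\in(0,1)$, let $\Lag_\gamma$ map $y$ to $\gamma$ times a Gamma variable of shape $1+\mathrm{Poisson}((1-\gamma)y/\gamma)$ and unit scale. The output has Laplace transform
\[
\mu\longmapsto\frac1{1+\gamma\mu}\exp\Big(-\frac{(1-\gamma)\mu y}{1+\gamma\mu}\Big).
\]
Integrating against $\Exp[p]$ gives $1/(1+\gamma\mu+(1-\gamma)p\mu)$, that is,
\begin{equation}\label{eq:lag}
\Lag_\gamma\Exp[p]=\Exp[\gamma+(1-\gamma)p].
\end{equation}
Thus $\Lag_\gamma$ fixes $G_0$ and makes every token appear to have probability at least $\gamma$.

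The mixture $\Lag_\gamma G_P$ is generally not of the form \eqref{eq:pivot}, because its weights no longer equal its means. We repair this by randomly deleting small atoms and rescaling the survivors. The total mass fluctuates by $O(\sqrt\gamma)$, but the fluctuation has mean zero, so the averaged pivotal law moves by only $O_\Delta(\gamma)$.

\begin{Lemma}\label{lem:repair}
Let $\Delta\in(0,1/3]$ and $0<\gamma\le\Delta/16$, and let $P$ be $\Delta$-regular with finite support. There is a random $\Delta$-regular $Q$, supported on at most $2/\gamma$ of the atoms of $P$, such that
\[
H(\Lag_\gamma G_P,\E G_Q)\le C_\Delta\gamma.
\]
\end{Lemma}
The proof is in Appendix~\ref{app:repair}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k\le K^{1/3}$, apply Theorem~\ref{thm:topk}. Otherwise take $\gamma=K^{-1/3}$. We may assume $\gamma\le\Delta/16$, since for smaller $K$ the claim holds with a larger $C_\Delta$. The distribution $Q$ from Lemma~\ref{lem:repair} has at most $\min\{k,2K^{1/3}\}\le K/2$ atoms. It can therefore be regarded as a member of $\cP_{\Delta,k}$, even if $k=K$ and $P$ lives on a larger alphabet. By the triangle inequality, data processing, convexity of $H^2$ and Lemma~\ref{lem:pad},
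\[
H(\Pad\,\Lag_\gamma G_P,\E\overline S_Q)
\le H(\Lag_\gamma G_P,\E G_Q)+\big(\E H^2(\Pad\,G_Q,\overline S_Q)\big)^{1/2}
\le C_\Delta\gamma+\sqrt{\frac{4}{\gamma K}}.
\]
The right side is at most $C_\Delta K^{-1/3}$. Apply Lemma~\ref{lem:sim} with $\mathsf M=\Pad\,\Lag_\gamma$.
\end{proof}

As an example, consider proportion estimation. Theorem~3 of \cite{CW26}, at level $1/4$, states that every pivotal estimator errs by at least $\frac12\wedge c'N^{-(\frac12\wedge c\sqrt\Delta)}$ with worst-case probability above $1/4$. Here $c,c'$ are absolute, and the worst case is over $\varepsilon$ and $\Delta$-regular distributions on finite alphabets. By Theorem~\ref{thm:upper}, if $\Delta\le1/3$ and $N\le c_\Delta K^{2/3}$, every full-observation estimator makes the same error with worst-case probability at least $1/8$.

\section{Information-Theoretic Lower Bounds}\label{sec:lower}
We now show that no simulation can do better. All statements in this section concern the Gumbel--max watermark.

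\begin{Theorem}\label{thm:lower}
There is an absolute constant $k_0$ such that, for $\Delta\in(0,1/3]$, $k_0\le k\le K$ and $N\ge1$,
\[
\dd_N(\cP_{\Delta,k})\ge\tanh(c_\Delta N/N_\star)-e^{-N/10}.
\]
Moreover, for $N\ge20$ there is a family of subsets of $\{0,1\}^N$ with the following two properties.
\begin{enumerate}
\item A full-observation rule selects a member of the family that contains $\xi$ with probability at least $1-e^{-c_\Delta N/N_\star}$, for all $\xi$ and all $P_1,\dots,P_N\in\cP_{\Delta,k}$.
\item For every pivotal rule that selects a member of the family, this probability is at most $e^{-c_\Delta N/N_\star}+e^{-N/10}$ for some $\xi$ and some $P_1,\dots,P_N\in\cP_{\Delta,k}$.
\end{enumerate}
\end{Theorem}

We ask the verifier to report two numbers at each position: the pivot, and a summary of the other keys. The reports are scored by inequalities that truthful reports satisfy on average for every NTP distribution in the class. A pivotal verifier must invent the second number. If it reports its pivots faithfully, the invented numbers violate one group of inequalities. If it distorts its pivots enough to avoid this, it violates a second group.

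\subsection{Scores That Separate the Two Verifiers}
Let $A$ be a large absolute constant, fixed in Lemma~\ref{lem:corr}, and let $k_0=(A^4+3)^3$. Let $m$ be the largest multiple of $3$ not exceeding $\min\{k,K^{1/3}\}$. Put $\sigma=\sqrt{m/K}$ and $\nu=m/A^2$. Then
\begin{equation}\label{eq:scales}
m\ge A^4,\qquad \nu\ge A^2,\qquad \sigma m\le1,\qquad \sigma^2\ge\frac1{2N_\star}.
\end{equation}
Define
\begin{equation}\label{eq:Z}
Z^\circ=\big(1-e^{-\nu X_w}\big)\sum_{v\ne w}\Big(\frac1{1+\nu}-e^{-\nu X_v}\Big),
\end{equation}
and let $Z$ be $Z^\circ$ clipped to $[-B,B]$, where $B=A^3/\sigma^2$. Roughly, $Z$ has positive mean when a likely token has beaten many unlikely ones. A \emph{report} is a pair $(x,z)\in[0,\infty)\times[-B,B]$. The \emph{truthful report} is $(X_w,Z)$.

Each position will have a \emph{type} $j$. Type $0$ means unwatermarked, and we set $g_0\equiv1$. Every other type comes with a distribution $P^j\in\cP_{\Delta,k}$, and we set $g_j=g_{P^j}$. A \emph{truthful law} for type $0$ is the law of the truthful report under any $R_P$. For $j\ne0$ it is the law under any $S_P$, $P\in\cP_{\Delta,k}$; note that $P$ need not be $P^j$. A function $\phi_j$ of the report is a \emph{valid score} if its mean is nonnegative under every truthful law for type $j$.

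The first group of scores uses four types:
\[
P^\ta=(\tfrac23,\tfrac13),\qquad P^\tb=(\tfrac23,\tfrac1m,\dots,\tfrac1m),\qquad P^\tc=(\tfrac13,\tfrac13,\tfrac13),\qquad P^\td=(\tfrac1m,\dots,\tfrac1m).
\]
By \eqref{eq:pivot}, $3g_\tb+g_\tc=3g_\ta+g_\td$. The means of any statistic computed from the pivot obey the same relation. The means of $Z$ do not: they are near zero for $\ta,\tc,\td$ and bounded away from zero for $\tb$. We call a report \emph{distorted} if the true pivot $y$ and the reported pivot $x$ lie in
\[
\cB=\big\{(y,x):|e^{-x}-e^{-y}|>1/A\big\}\cup\big\{(y,x):y\le A/m,\ x>2A/m\big\}.
\]

\begin{Lemma}\label{lem:corr}
For a sufficiently large absolute constant $A$, there are valid scores for the types $\ta,\tb,\tc,\td$ and a bounded function $\psi_1$ with $\E_0\psi_1\le-1/4$ such that, for all $y\ge0$ and all reports,
\[
\sum_{j\in\{\ta,\tb,\tc,\td\}}g_j(y)\phi_j(x,z)\le\psi_1(y)+Cm\,\indi_\cB(y,x).
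\]
Both $\sup|\phi_j|$ and the second moments of $\phi_j$ under truthful laws are at most $C/\sigma^2$.
\end{Lemma}

The second group penalizes distortion. Let $I$ satisfy $16^I\le m<16^{I+1}$. For $0\le i<I$, let $P^{\tf_i}$ be uniform on $1+8^i$ tokens, and let $P^*=(1-\Delta,\Delta)$.

\begin{Lemma}\label{lem:rigid}
There are valid scores for the types $0,*,\tf_0,\dots,\tf_{I-1}$, depending only on $x$, and a bounded function $\psi_2$ with $\E_0\psi_2=0$ such that, for all $x,y\ge0$,
\[
\sum_{j\in\{0,*,\tf_0,\dots,\tf_{I-1}\}}g_j(y)\phi_j(x)\le\psi_2(y)-\indi_\cB(y,x).
\]
They satisfy $|\phi_*|\le C_\Delta$, $|\phi_{\tf_i}|\le C4^{-i}$, $|\phi_0|\le C_\Delta m^{1/4}$ and $\E_0\phi_0^2\le C_\Delta$.
\end{Lemma}

These lemmas are proved in Appendices~\ref{app:corr} and~\ref{app:rigid}. The second one fixes the exponent. It charges a constant for moving a pivot by about $1/m$, using scores whose second moments do not grow with $m$. The types $\tf_i$ force a distortion at scale $1/m$ to persist through all larger scales. At scale one, a distortion makes $P^*$ look less informative than any $\Delta$-regular distribution can be.

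We now combine the two groups. Let $\cJ$ be the set of nonzero types. Put $\pi_0=1/2$, give each of $\ta,\tb,\tc,\td,*$ probability $1/20$, and share the remaining $1/4$ among the $\tf_i$ in proportion to $2^{-i}$. Then $2^{-i}/8\le\pi_{\tf_i}\le2^{-i}/4$, and
\begin{equation}\label{eq:sqrtpi}
\sum_{j\in\cJ}\sqrt{2\pi_j}\le\frac5{\sqrt{10}}+\frac{1}{\sqrt2-1}<4.
\end{equation}
Multiply the scores of Lemma~\ref{lem:corr} by $\sigma$, and those of Lemma~\ref{lem:rigid} by the constant $C$ of Lemma~\ref{lem:corr}. Since $\sigma m\le1$, the terms involving $\indi_\cB$ have a nonpositive sum. We obtain valid scores $\phi_j$ and a bounded function $\psi$ with
\begin{equation}\label{eq:cert}
\sum_{j\in\cJ\cup\{0\}}g_j(y)\phi_j(x,z)\le\psi(y),\qquad \E_0\psi\le-\frac\sigma4,
\end{equation}
and, for every type and every truthful law for that type,
\begin{equation}\label{eq:size}
\sup|\phi_j/\pi_j|\le C_\Delta/\sigma,\qquad \E(\phi_j/\pi_j)^2\le C_\Delta.
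\end{equation}

\subsection{The Decision Problem}
The loss may depend only on the labels, so we encode the types in them. Assume $N\ge20$ and let $n=\lfloor N/20\rfloor$. Split $\xi$ into its first $n$ coordinates and the remaining vector $\xi'\in\{0,1\}^{N-n}$.

\begin{Lemma}\label{lem:hash}
Let $\xi'$ be uniform, and let $\cE$ be obtained by erasing each of its coordinates independently with probability $3/4$. Let $\varpi$ be the law on $\cJ^n$ with independent coordinates of probabilities $(2\pi_j)_{j\in\cJ}$. There is a map $\Gamma:\{0,1\}^{N-n}\to\cJ^n$ such that the law of $(\cE,\Gamma(\xi'))$ is within total variation $e^{-N/10}$ of $\mathrm{Law}(\cE)\otimes\varpi$.
\end{Lemma}
The proof is in Appendix~\ref{app:hash}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $N<20$ the asserted lower bound is negative once $c_\Delta$ is small, so let $N\ge20$. Take $\theta=\xi$. For $t\le n$, define the type $j_t=0$ if $\xi_t=0$, and $j_t=\Gamma_t(\xi')$ otherwise. An action is a list $a=(a_1,\dots,a_n)$ of reports. Set
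\[
V_t=\frac{\phi_{j_t}(a_t)}{\pi_{j_t}}+\frac\sigma8,\qquad
\Lambda(\xi,a)=\prod_{t=1}^n(1+\alpha V_t),\qquad
L(\xi,a)=\frac1{1+\Lambda(\xi,a)}.
\]
By \eqref{eq:size}, we can choose $\alpha=c_\Delta\sigma$ so that $|\alpha V_t|\le1/2$ always and $2\alpha\E V_t^2\le\sigma/16$ under truthful laws. Put $\vartheta=n\alpha\sigma/16$. By \eqref{eq:scales}, $\vartheta\ge c_\Delta N/N_\star$.

\paragraph{Full observation.} Report truthfully. For any $\xi$ and any nuisances, the $V_t$ are independent, and $\E V_t\ge\sigma/8$ by validity. Since $1/(1+v)\le1-v+2v^2$ for $|v|\le1/2$,
\begin{equation}\label{eq:fullbet}
\E\Lambda^{-1}\le(1-\alpha\sigma/16)^n\le e^{-\vartheta}.
\end{equation}
The loss is an increasing concave function of $\Lambda^{-1}$. Hence $\cR_{\rm full}\le e^{-\vartheta}/(1+e^{-\vartheta})$.

\paragraph{Pivotal reduction.} Draw $\xi$ uniformly. For $t\le n$ with $\xi_t=1$, take $P_t=P^{j_t}$. At all other positions take $P_t=(\frac12,\frac12)$.

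At a position $t>n$, the pivot has density $1$ or $2e^{-y}$ relative to $G_0$, according to its label. These laws have a common part of mass $\E_0\min\{1,2e^{-Y}\}=3/4$. The pivots at these positions can therefore be generated from $\cE$, and we may give $\cE$ to the verifier in their place. The loss depends on $\xi$ only through the types. By Lemma~\ref{lem:hash}, at a cost of $e^{-N/10}$ in total variation, we may then assume that the pairs $(j_t,Y_t)_{t\le n}$ are i.i.d., independent of $\cE$, with $j_t\sim\pi$.

Under this modified law, $Y_t$ has density $\overline g=\sum_j\pi_jg_j$ relative to $G_0$. Condition on the verifier's observations and internal randomness. The action is then fixed, and the types are independent with probabilities $\pi_jg_j(Y_t)/\overline g(Y_t)$. By \eqref{eq:cert} and the positivity of each factor, the conditional mean of $\Lambda$ is at most
\[
\prod_{t=1}^n\Big(1+\alpha\frac{\psi(Y_t)}{\overline g(Y_t)}+\frac{\alpha\sigma}8\Big).
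\]
Averaging over the independent pivots gives
\begin{equation}\label{eq:pivbet}
\E\Lambda\le\big(1+\alpha\E_0\psi+\alpha\sigma/8\big)^n\le e^{-\vartheta}.
\end{equation}
The loss is a decreasing convex function of $\Lambda$. Hence $\cR_{\rm piv}\ge1/(1+e^{-\vartheta})-e^{-N/10}$.

Subtracting the two risk bounds gives $\dd_N\ge\tanh(\vartheta/2)-e^{-N/10}$. For the second assertion, use the sets $\{\xi:\Lambda(\xi,a)>1\}$, indexed by the actions $a$, and apply Markov's inequality to \eqref{eq:fullbet} and \eqref{eq:pivbet}.
\end{proof}

Theorem~\ref{thm:lower} also holds if the pivotal verifier sees the tokens. Indeed, relabelling each $P_t$ independently at random makes the tokens uniform and independent of the labels and pivots.

\section{Discussion}\label{sec:disc}
\paragraph{Particular tasks.}
Our threshold concerns all provenance problems together. The problem in Theorem~\ref{thm:lower} has the whole label vector as its parameter, and its unfavorable nuisance sequence varies with that parameter. We do not claim that detection or proportion estimation benefits from the full observation as soon as $N$ passes $N_\star$. The corresponding threshold for the family $\mathrm{Bern}(\varepsilon)^{\otimes N}$ is at least of order $N_\star$, and we have not determined it.

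\paragraph{Range of the parameters.}
We use $\Delta\le1/3$ to leave room for rescaling in Lemma~\ref{lem:repair} and to admit the atom $2/3$ in Lemma~\ref{lem:corr}. We have not optimized the dependence on $\Delta$. The constants in the converse, including $k_0$, are very large, so that result identifies an order of growth and not a usable numerical cutoff. The bounds of Theorem~\ref{thm:topk} are explicit.

\paragraph{Side information and other mechanisms.}
The upper bounds are worst-case statements for independent positions, and they use the freedom to relabel the alphabet at every position. They do not limit a verifier whose surrogate model predicts which tokens competed with the emitted one. For local watermarks other than Gumbel--max we prove only the upper bound of Theorem~\ref{thm:topk}.

\begin{thebibliography}{LWH$^+$25}
\bibitem[AK23]{AK23} S.~Aaronson and H.~Kirchner. Watermarking GPT outputs. Presentation, 2023.
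\bibitem[BCL$^+$26]{BCLLLS26} J.~H. Blanchet, T.~T. Cai, X.~Li, H.~Liu, Q.~Long, and W.~J. Su. Optimal watermark localization in mixed-source large language model texts. arXiv:2608.14906, 2026.
\bibitem[Ben62]{Ben62} G.~Bennett. Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.}, 57, 1962.
\bibitem[Bla53]{Bla53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.
\bibitem[CW26]{CW26} S.~Chai and Q.~Wang. Sample complexities of estimating Gumbel--max watermark proportions with and without reduction to pivotal statistics. arXiv:2607.00224, 2026.
\bibitem[D$^+$24]{Dat24} S.~Dathathri et al. Scalable watermarking for identifying large language model outputs. \emph{Nature}, 634, 2024.
\bibitem[HNW24]{HNW24} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
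\bibitem[Hoe48]{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem[KGW$^+$23]{KGWKMG23} J.~Kirchenbauer, J.~Geiping, Y.~Wen, J.~Katz, I.~Miers, and T.~Goldstein. A watermark for large language models. In \emph{ICML}, 2023.
\bibitem[Kib41]{Kib41} W.~F. Kibble. A two-variate gamma type distribution. \emph{Sankhy\=a}, 5, 1941.
\bibitem[Lat26]{Lat26} T.~Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
\bibitem[LC64]{LC64} L.~Le~Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem[LRW$^+$25]{LRWLS25} X.~Li, F.~Ruan, H.~Wang, Q.~Long, and W.~J. Su. A statistical framework of watermarks for large language models: pivot, detection efficiency and optimal rules. \emph{Ann. Statist.}, 53, 2025. arXiv:2404.01245.
\bibitem[LRW$^+$26]{LRWLS26} X.~Li, F.~Ruan, H.~Wang, Q.~Long, and W.~J. Su. Robust detection of watermarks for large language models under human edits. \emph{J. R. Stat. Soc. Ser. B}, 2026.
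\bibitem[LWH$^+$25]{LWHWLS25} X.~Li, G.~G. Wen, W.~He, J.~Wu, Q.~Long, and W.~J. Su. Optimal estimation of watermark proportions in hybrid AI-human texts. arXiv:2506.22343, 2025.
\bibitem[Ma26]{Ma26} L.~Ma. Predictive likelihood ratios for language model watermark detection. arXiv:2609.15657, 2026.
\bibitem[SWZ26]{SWZ26} W.~Su, R.~Wang, and Z.~Zhao. Online LLM watermark detection via e-processes. arXiv:2602.14286, 2026.
\bibitem[Wyn75]{Wyn75} A.~D. Wyner. The wire-tap channel. \emph{Bell System Tech. J.}, 54, 1975.
\end{thebibliography}

\appendix
\section{Remaining Proofs of Upper Bounds}
\subsection{Proof of Lemma~\ref{lem:pad}}\label{app:pad}
\paragraph{Gumbel--max.}
By Lemma~\ref{lem:race}, both laws can be generated by drawing independently an atom $i\sim Q$, a time $T\sim\Exp[1]$ and a uniform token $w$, and setting $X_w=q_iT$. Under $\Pad\,G_Q$ the other keys are standard exponentials. Under $\overline S_Q$ they are standard exponentials plus the shifts $(q_vT)_{v\ne i}$, assigned in uniformly random order. Revealing $(i,T)$ can only increase the divergence, so it suffices to bound the average conditional divergence.

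A shift by $a$ has likelihood ratio $e^a\indi\{x>a\}$. Under $\Exp[1]$, the product of the ratios for shifts $a$ and $b$ has mean $e^{\min\{a,b\}}$. Expanding the square of the mixture likelihood ratio gives
\[
1+\chi^2\le\sum_{i:q_i>0}q_i\,\E\exp\Big(T\sum_{v\ne i}\min\{q_v,q_{\tau(v)}\}\Big),
\]
where $\tau$ is a uniform permutation of $\cW\setminus\{i\}$, independent of $T$.

Fix a set $\mathcal V$ of exactly $k$ tokens containing the support of $Q$. Let $F=\{v\in\mathcal V\setminus\{i\}:\tau(v)\in\mathcal V\}$. The sum in the exponent is at most $Q(F)<1$, and $\E[e^{TQ(F)}\mid F]=1/(1-Q(F))$. The set $\tau^{-1}(\mathcal V\setminus\{i\})$ is a uniform $(k-1)$-subset of $\cW\setminus\{i\}$. Hence $F$ equals a given $\ell$-subset of $\mathcal V\setminus\{i\}$ with probability
\[
b_\ell=\binom{K-k}{k-1-\ell}\Big/\binom{K-1}{k-1}.
\]
We sum first over $i\notin F$ and then use Vandermonde's identity:
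\[
1+\chi^2\le\sum_{F\subset\mathcal V:\,Q(F)<1}b_{|F|}\frac{\sum_{i\notin F}q_i}{1-Q(F)}
\le\sum_{\ell=0}^{k-1}\binom k\ell b_\ell
=\frac{\binom K{k-1}}{\binom{K-1}{k-1}}=\frac K{K-k+1}.
\]

\paragraph{Local watermarks.}
Let $Q$ have $s\le k$ atoms. The case $s=1$ is immediate. After relabelling, the support contains a given token $w$ with probability $s/K$, and its other members then form a uniform $(s-1)$-subset. Therefore
\[
\frac{\mathrm d\overline S_Q}{\mathrm d\overline R}=\binom{K-1}{s-1}^{-1}\sum_{F\subset\cW\setminus\{w\},\,|F|=s-1}h(\zeta,X_w;X_F),
\]
where $h\in[0,s]$ is $s$ times the probability of emitting $w$, given the keys, $\zeta$ and the support $F\cup\{w\}$. The function $h$ is symmetric in $X_F$ and is the same for all $w$ and $F$.

Under $\overline R$, let $g=\E[h\mid\zeta,X_w]$. This is the density of $\Pad\,G_Q$, so $\E g=1$. Given the pivot, the display is a U-statistic. By Lemma~\ref{lem:hoef} its conditional variance is at most $\frac{s-1}{K-1}g(s-g)$. Dividing by $g$ where it is positive and averaging, we get
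\[
\chi^2\le\frac{s-1}{K-1}\E(s-g)=\frac{(s-1)^2}{K-1}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:repair}}\label{app:repair}
\paragraph{Construction.}
All sums run over the atoms of $P$. Call an atom \emph{light} if $p_w\le\Delta/16$ and \emph{dominant} if $p_w>1/2$. Put $\overline p_w=\gamma+(1-\gamma)p_w$ for light atoms and $\overline p_w=p_w$ for the others. In all cases $\overline p_w\ge\gamma$ and $0\le\overline p_w-p_w\le\gamma$. Draw independent $I_w\sim\mathrm{Bern}(p_w/\overline p_w)$ and set
\[
D=\sum_w(I_w\overline p_w-p_w),\qquad E=\{|D|\le\Delta/4\}.
\]
Only light atoms contribute to $D$. The summands are centered and bounded in absolute value by $\Delta/16$. Their variances $p_w(\overline p_w-p_w)$ sum to at most $\gamma$. By Lemma~\ref{lem:bennett},
\begin{equation}\label{eq:badE}
\PP(E^c)\le2(64e\gamma/\Delta^2)^4\le C_\Delta\gamma^2.
\end{equation}

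Let $M\ge\Delta$ be the total mass of the nondominant atoms. Put $\delta_w=D/M$ for these atoms and $\delta_w=0$ for a dominant atom. On $E$, define
\[
q_w=\frac{I_w\overline p_w}{1+\delta_w}.
\]
The nondominant entries sum to $(M+D)/(1+D/M)=M$, so $Q$ is a probability distribution. Since $|\delta_w|\le1/4$, those entries are at most $\frac12\cdot\frac43\le1-\Delta$, while a dominant entry is unchanged. Every positive entry is at least $4\gamma/5$, so there are at most $2/\gamma$ of them. On $E^c$, let $Q$ be uniform on two atoms of $P$.

\paragraph{Comparison of the pivotal laws.}
We use Lebesgue densities. Let $f_w(x)=(p_w/\overline p_w)e^{-x/\overline p_w}$ and $f=\sum_wf_w$. By \eqref{eq:lag}, the mixtures $\Lag_\gamma G_P$ and $f$ have the same weights. Their means differ only for atoms that are not light, and by at most $\gamma$. Since
\[
H^2(\Exp[a],\Exp[b])=\frac{2(\sqrt a-\sqrt b)^2}{a+b}\le\frac{(a-b)^2}{\min\{a,b\}^2},
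\]
convexity gives $H(\Lag_\gamma G_P,f)\le16\gamma/\Delta$.

The density of $G_Q$ is $\sum_{w:q_w>0}e^{-x/q_w}$. So the density of $\E G_Q$ is $\sum_w\widetilde f_w$ plus a nonnegative function of integral $\PP(E^c)$, where
\[
\widetilde f_w(x)=f_w(x)\,\E\big[\indi_Ee^{-u\delta_w}\mid I_w=1\big],\qquad u=x/\overline p_w.
\]
Conditionally on $I_w=1$ we have $|\E D|\le\gamma$ and $\E D^2\le2\gamma$. Under this conditioning, the bounds $\indi_{E^c}\le16D^2/\Delta^2$ and $|D|\indi_{E^c}\le4D^2/\Delta$ show that $\PP(E^c)$, $|\E\delta_w\indi_E|$ and $\E\delta_w^2$ are all at most $C_\Delta\gamma$. On $E$, Taylor's theorem gives $|e^{-u\delta_w}-1+u\delta_w|\le u^2\delta_w^2e^{u/4}$. Consequently
\[
|\widetilde f_w-f_w|\le C_\Delta\gamma(1+u^2)e^{u/4}f_w,
\]
and
\[
\int\Big(\sqrt{\widetilde f_w}-\sqrt{f_w}\Big)^2\le\int\frac{(\widetilde f_w-f_w)^2}{f_w}
\le C_\Delta\gamma^2p_w\int_0^\infty(1+u^2)^2e^{-u/2}\dif u.
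\]
The map $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is subadditive on $[0,\infty)^2$. Summing over $w$ and using \eqref{eq:badE}, we obtain $H^2(f,\E G_Q)\le C_\Delta\gamma^2$. The triangle inequality finishes the proof.\qed

\section{Remaining Proofs of Lower Bounds}
\subsection{Proof of Lemma~\ref{lem:corr}}\label{app:corr}
Put $C_0=12000$ and assume $A\ge2+3C_0$. Until $A$ is fixed at the end of the proof, the constants $C$ do not depend on it. Fix an NTP distribution $P$, take expectations under $S_P$, and write
\[
u_w=\frac{p_w}{1+\nu p_w},\qquad s_w=p_w-u_w,\qquad u=\sum_wu_w=\E e^{-\nu Y},\qquad s=1-u.
\]

\paragraph{Step 1: moments of $Z$.}
Condition on $(w,T)$ from Lemma~\ref{lem:race}. The summands in \eqref{eq:Z} are then independent, with means $(1-e^{-\nu p_vT})/(1+\nu)\in[0,p_vT]$ and variances at most $1/(2\nu)$. Hence
\begin{equation}\label{eq:Z2}
\E Z^2\le\E(Z^\circ)^2\le\E T^2+\frac K{2\nu}\le\frac K\nu=\frac{A^2}{\sigma^2}.
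\end{equation}
For $a,b\ge0$,
\[
\E(1-e^{-aT})(1-e^{-bT})=\frac a{1+a}\cdot\frac b{1+b}\Big(1+\frac1{1+a+b}\Big).
\]
Taking $a=\nu p_w$ and $b=\nu p_v$ gives
\[
\E Z^\circ=\frac\nu{1+\nu}\sum_{w\ne v}s_wu_v\Big(1+\frac1{1+\nu p_w+\nu p_v}\Big).
\]
Since $\sum_ws_wu_w\le1/\nu$, this lies between $su-2/\nu$ and $2su$. Clipping changes the mean by at most $\E(Z^\circ)^2/B\le1/A$. Thus
\begin{equation}\label{eq:Z1}
su-2/A\le\E Z\le2su+2/A.
\end{equation}

\paragraph{Step 2: a pivotal lower bound on $su$.}
Define
\[
\rho(x)=\frac{9-50e^{-x}+49e^{-2x}}8,\qquad
\kappa(p)=\int\rho\dif\Exp[p]=\frac{(3p-2)^2}{4(1+p)(1+2p)}.
\]
Then $\rho(0)=1$, $\kappa(2/3)=0$ and $|\kappa(p)-1|\le6p$ on $[0,1]$. Let $\Xi=\sum_ws_w\kappa(p_w)\ge0$. Since $u_w\le1/\nu$,
\begin{equation}\label{eq:Xi}
\E[\rho(Y)-e^{-\nu Y}]=\Xi+\sum_wu_w(\kappa(p_w)-1)\ge\Xi-6/\nu\ge\Xi-3/A.
\end{equation}
We claim that
\begin{equation}\label{eq:su}
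su\ge s/4-C_0\Xi.
\end{equation}
This is clear if $s\le3/4$. Suppose $s>3/4$. At most one $p_w$ lies in $(0.6,0.7)$, and it contributes less than $0.7$ to $s$. The other atoms therefore contribute at least $0.05$, and each has $\kappa(p_w)\ge1/2400$. So $C_0\Xi\ge1/4$, which proves \eqref{eq:su}.

\paragraph{Step 3: the scores.}
Write $d=e^{-\nu x}$ and $\epsilon=(2+3C_0)/A\le1$. Define
\begin{align*}
\phi_\ta&=3(2d-z+\epsilon),&
\phi_\tb&=3\big(z-\tfrac14(1-d)+C_0(\rho(x)-d)+\epsilon\big),\\
\phi_\tc&=z+\epsilon,&
\phi_\td&=2(1-d)-z+\epsilon.
\end{align*}
Under a truthful law, $d$ has mean $u$. The scores $\phi_\ta,\phi_\tc,\phi_\td$ are valid by \eqref{eq:Z1}, because $0\le su\le\min\{s,u\}$. The score $\phi_\tb$ is valid by \eqref{eq:Z1}, \eqref{eq:Xi} and \eqref{eq:su}.

\paragraph{Step 4: the pointwise bound.}
By \eqref{eq:pivot},
\[
g_\ta=e^{-y/2}+e^{-2y},\quad g_\tb=e^{-y/2}+\tfrac m3e^{-(m-1)y},\quad g_\tc=3e^{-2y},\quad g_\td=me^{-(m-1)y}.
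\]
The variable $z$ cancels from the weighted sum of scores:
\begin{equation}\label{eq:F1}
\sum_jg_j(y)\phi_j(x,z)=e^{-y/2}f_1(x)+e^{-2y}f_2(x)+me^{-(m-1)y}f_3(x),
\end{equation}
where
\begin{align*}
f_1&=6d-\tfrac34(1-d)+3C_0(\rho-d)+6\epsilon,\\
f_2&=6d+6\epsilon,\\
f_3&=\tfrac74(1-d)+C_0(\rho-d)+2\epsilon.
\end{align*}
These three functions are bounded in absolute value by $C$.

Suppose $(y,x)\notin\cB$. Then $|\rho(x)-\rho(y)|\le C/A$, because $\rho$ is a polynomial in $e^{-x}$. If $e^{-y}\le1-2/A$, then $d\le(1-1/A)^\nu\le e^{-A}$. If $y\le A/m$, then $x\le2A/m$, so $1-d\le2/A$ and $|\rho(x)-1|\le C/A$. Therefore, outside $\cB$,
\begin{align*}
f_1(x)&\le-\tfrac34+3C_0\rho(y)+C/A+C\indi\{e^{-y}>1-2/A\},\\
f_2(x)&\le C/A+C\indi\{e^{-y}>1-2/A\},\\
f_3(x)&\le C/A+C\indi\{y>A/m\}.
\end{align*}
Let $\psi_1(y)$ be the right side of \eqref{eq:F1} with these bounds in place of $f_1,f_2,f_3$. Both $\psi_1$ and \eqref{eq:F1} are at most $Cm$ in absolute value. This gives the stated inequality on $\cB$ as well.

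It remains to compute $\E_0\psi_1$. We have $\E_0e^{-Y/2}=2/3$ and $\E_0[e^{-Y/2}\rho(Y)]=\frac23\kappa(2/3)=0$. The event $\{e^{-Y}>1-2/A\}$ has $G_0$-probability $2/A$, and
\[
\E_0\big[me^{-(m-1)Y}\indi\{Y>A/m\}\big]=e^{-A}.
\]
So $\E_0\psi_1\le-1/2+C/A$. Fix $A$ so large that this is at most $-1/4$. The bounds on the size of the scores follow from $|z|\le A^3/\sigma^2$ and \eqref{eq:Z2}.\qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
\paragraph{Step 1: measures of distortion.}
For $\lambda,\mu>0$, define
\[
J_{\lambda,\mu}(y,x)=\int_y^x\!\!\int_y^ve^{-\lambda u-\mu v}\dif u\dif v,\qquad W_{\lambda,\mu}=(1+\lambda+\mu)^2J_{\lambda,\mu}.
\]
Whether $x\ge y$ or $x<y$, the first expression is the integral of a positive function over a triangle. So $J_{\lambda,\mu}$ is nonnegative and nonincreasing in both $\lambda$ and $\mu$. Also $J_{1,1}=\frac12(e^{-x}-e^{-y})^2$.

For a function $F(y,x)$, write $[F]=F(y,x)-F(y,y)$. Differentiating both sides in $x$ shows that
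\begin{equation}\label{eq:J}
\Big[\frac{e^{-\lambda y-\mu x}}{\lambda\mu}-\frac{e^{-(\lambda+\mu)x}}{\lambda(\lambda+\mu)}\Big]=-J_{\lambda,\mu}.
\end{equation}

\paragraph{Step 2: comparing two scales.}
Let
\begin{align*}
h_{\lambda,\mu}(x)&=\frac{(1+\lambda+\mu)^2}{\lambda(1+\lambda)\mu}\Big(e^{-\mu x}-\frac{1+\lambda}{1+\lambda+\mu}\Big),\\
r_{\lambda,\mu}(x)&=\frac{(1+\lambda+\mu)^2}{\lambda(\lambda+\mu)}\Big(e^{-(\lambda+\mu)x}-\frac1{1+\lambda+\mu}\Big).
\end{align*}
Then $\E_0r_{\lambda,\mu}=0$. Terms that do not involve $x$ vanish under $[\,\cdot\,]$, so \eqref{eq:J} gives
\begin{equation}\label{eq:hr}
\big[(1+\lambda)e^{-\lambda y}h_{\lambda,\mu}(x)-r_{\lambda,\mu}(x)\big]=-W_{\lambda,\mu}.
\end{equation}
With $p_0=1/(1+\lambda)$, a direct computation gives
\[
\int h_{\lambda,\mu}\dif\Exp[p]=\frac{1+\lambda}\lambda\Big(p_0-p+\frac{\mu(p_0-p)^2}{1+\mu p}\Big).
\]
This is nondecreasing in $\mu$ and vanishes at $p=p_0$. Hence, for $\mu'>\mu$, the function $h_{\lambda,\mu'}-h_{\lambda,\mu}$ has nonnegative mean under every $G_P$. Its mean is zero when $P$ is uniform on $1+\lambda$ tokens, in which case $g_P(y)=(1+\lambda)e^{-\lambda y}$.

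\paragraph{Step 3: telescoping over scales.}
Put $\lambda_i=8^i$, $\mu_i=16^i$ and $W_i=W_{\lambda_i,\mu_i}$. Define weights by
\[
\omega_0=1,\qquad \omega_{i+1}=\omega_i\Big(\frac{1+\lambda_i+\mu_{i+1}}{1+\lambda_{i+1}+\mu_{i+1}}\Big)^2.
\]
The ratio in parentheses is at least $(1+2^{-i-1})^{-1}$, so $e^{-2}\le\omega_i\le1$ for all $i$. Monotonicity of $J$ in $\lambda$ gives
\begin{equation}\label{eq:mono}
\omega_iW_{\lambda_i,\mu_{i+1}}\ge\omega_{i+1}W_{i+1}.
\end{equation}
For $0\le i<I$, set
\[
\phi_{\tf_i}=\omega_i(h_{\lambda_i,\mu_{i+1}}-h_{\lambda_i,\mu_i}),\qquad r_i=\omega_i(r_{\lambda_i,\mu_{i+1}}-r_{\lambda_i,\mu_i}).
\]
By Step 2, each $\phi_{\tf_i}$ is valid and has mean zero under $G_{P^{\tf_i}}$. By \eqref{eq:hr} and \eqref{eq:mono},
\begin{equation}\label{eq:tele}
\sum_{i<I}\big[g_{\tf_i}(y)\phi_{\tf_i}(x)-r_i(x)\big]=\sum_{i<I}\omega_i\big(W_i-W_{\lambda_i,\mu_{i+1}}\big)\le W_0-e^{-2}W_I.
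\end{equation}

\paragraph{Step 4: the coarsest scale.}
Let $\beta=\Delta/(1-\Delta)<1$, so that $g_*(y)=e^{-\beta y}+e^{-y/\beta}$. Define
\[
\phi_*(x)=\frac{18}\beta\Big(e^{-x}-\int e^{-y}\dif G_{P^*}(y)\Big),\qquad
r_*(x)=\frac{18}\beta\sum_{\lambda\in\{\beta,1/\beta\}}\frac1{1+\lambda}\Big(e^{-(1+\lambda)x}-\frac1{2+\lambda}\Big).
\]
We have $\int e^{-y}\dif G_P=\sum_wp_w/(1+p_w)$. The summand is concave in $p_w$, and $P^*$ majorizes every $\Delta$-regular $P$. So this sum is smallest at $P^*$, and $\phi_*$ is valid. Also $\E_0r_*=0$. By \eqref{eq:J},
\begin{equation}\label{eq:star}
\big[g_*(y)\phi_*(x)-r_*(x)\big]=-\frac{18}\beta\big(\beta J_{\beta,1}+\beta^{-1}J_{1/\beta,1}\big)\le-18J_{1,1}=-2W_0.
\end{equation}

\paragraph{Step 5: conclusion.}
Let $\phi_0=-r_*-\sum_{i<I}r_i$. It has mean zero under $G_0$ and is therefore valid. Let $F(y,x)=\sum_jg_j(y)\phi_j(x)$, summed over the types in the lemma. Every score has mean zero under the pivotal law of its own type, so $\E_0F(Y,Y)=0$. Adding \eqref{eq:tele} and \eqref{eq:star} gives
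\[
F(y,x)\le F(y,y)-W_0-e^{-2}W_I.
\]

If $|e^{-x}-e^{-y}|>1/A$, then $W_0\ge9/(2A^2)$. If $y\le A/m$ and $x>2A/m$, the triangle defining $J_{\lambda_I,\mu_I}$ contains $\{A/m\le u\le v\le2A/m\}$. Since $\lambda_I\le\mu_I\le m<16\mu_I$, we then have
\[
W_I\ge\frac{m^2}{256}\cdot\frac{A^2}{2m^2}\,e^{-4A}=\frac{A^2e^{-4A}}{512}.
\]
Thus $F(y,x)\le F(y,y)-c_0\indi_\cB(y,x)$ for an absolute constant $c_0>0$.

Finally, for $\lambda=\lambda_i$ and $\mu\in\{\mu_i,\mu_{i+1}\}$ we have $1+\lambda+\mu\le3\mu$. Therefore
\[
|h_{\lambda,\mu}|\le\frac{9\mu}{\lambda^2}\le C4^{-i},\qquad
|r_{\lambda,\mu}|\le\frac{9\mu}\lambda\le C2^i,\qquad
(\E_0r_{\lambda,\mu}^2)^{1/2}\le\frac{9\sqrt\mu}\lambda\le C2^{-i}.
\]
Summing over $i<I$ and using $2^I\le m^{1/4}$ gives the stated bounds on $\phi_0$. Divide all scores by $c_0$ and take $\psi_2(y)=F(y,y)/c_0$.\qed

\subsection{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
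Choose the values of $\Gamma$ independently from $\varpi$. If $\cE$ has $\ell$ erasures, then $\xi'$ is conditionally uniform on $2^\ell$ strings. The conditional law of $\Gamma(\xi')$ is then the empirical law of $2^\ell$ independent draws from $\varpi$. By Cauchy--Schwarz and \eqref{eq:sqrtpi}, its expected total variation distance from $\varpi$ is at most
\[
\sum_{\mathbf j\in\cJ^n}\sqrt{\varpi(\mathbf j)2^{-\ell}}\le4^n2^{-\ell/2}.
\]
The number $\ell$ is binomial with parameters $N-n$ and $3/4$. Averaging over it gives
\[
4^n\Big(\frac14+\frac3{4\sqrt2}\Big)^{N-n}\le4^{N/20}(0.79)^{19N/20}\le e^{-N/10}.
\]
Some realization of $\Gamma$ does at least as well as this average.\qed

\section{Auxiliary Results}
\begin{Lemma}[Exponential race]\label{lem:race}
Let $w\sim P$, and let $T$ and $(E_v)_{v\in\cW}$ be standard exponentials, all independent. Put $X_w=p_wT$ and $X_v=p_vT+E_v$ for $v\ne w$. Then $(X,w)$ has law $S_P$.
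\end{Lemma}
\begin{proof}
Under $S_P$, the event that $w$ wins with $X_w/p_w\in\mathrm dt$ has probability $p_we^{-t}\dif t$. Given this event, the other keys are independent and conditioned to exceed $p_vt$. Memorylessness gives the claim, and \eqref{eq:pivot} follows.
\end{proof}

\begin{Lemma}[Variance of a U-statistic \cite{Hoe48}]\label{lem:hoef}
Let $h$ be a symmetric square-integrable function of $r$ i.i.d.\ variables. Its average over all $r$-subsets of $n\ge r$ such variables has variance at most $(r/n)\mathrm{Var}(h)$.
\end{Lemma}

\begin{Lemma}[A consequence of Bennett's inequality \cite{Ben62}]\label{lem:bennett}
Let $D$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $v$. Then for every $t>0$,
\[
\PP(|D|>t)\le2\Big(\frac{ev}{bt}\Big)^{t/b}.
\]
\end{Lemma}

\end{document}
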